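\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbF}{\mathbb F}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcW}{\mathcal W}
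\newcommand{\PrM}{\mathfrak P}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fn}{\mathfrak n}
\newcommand{\ett}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\newcommand{\Vl}{\underline V}
\newcommand{\Vu}{\overline V}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Robust Impulse Control with Small Fixed Costs in a Non-Markovian Framework: a Cube-Root Law and a Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a non-Markovian robust impulse control problem in finite horizon. An operator pays $\delta$ each time she moves a position, and nature perturbs the drift of the Brownian noise by a bounded amount. The position that is optimal without costs is assumed to be a continuous semimartingale with bounded volatility. In the absence of ambiguity, smooth problems of this type typically lose an amount of order $\sqrt\delta$. We show that this law fails, in two different ways, when several worst-case models pull the position in opposite directions. Under a non-degeneracy condition the max--min value loses $(Y^1_0+o(1))\delta^{1/3}$, where $Y^1$ solves a BSDE whose driver is the value of an ergodic impulse control problem. Suppose that the reward is smooth and uniformly concave, that the drift does not depend on the position, and that the opposing pulls persist over a time interval. Then the min--max value loses an amount of order $\sqrt\delta\log(1/\delta)$, and a fleet of $n$ units loses an amount of order $(\delta/n)^{1/3}+\sqrt\delta\log(1/\delta)$ per unit, uniformly in $n$. For one-dimensional quadratic hedging we identify both leading terms. The logarithmic one does not depend on the size of the ambiguity, and it is explicit up to an absolute constant in $[1/8,\sqrt2/8]$.
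\end{abstract}

\section{Introduction}
In impulse control every intervention carries a fixed cost. The operator therefore lets the system move away from the state she prefers, and corrects it only at a sequence of stopping times. A control has the form $u=(\tau_1,\ldots,\tau_N;\beta_1,\ldots,\beta_N)$. In this article the impulses are added to an $\R^m$-valued \emph{position} $b^u$, such as an inventory, a production level or a portfolio. The operator is unsure of the drift of the Brownian motion $W$ that drives the environment, and she models this Knightian uncertainty by an adversary (nature) with a continuous control $\alpha$. Her reward is
\begin{align}\label{eq:J}
J_\delta(u,\alpha):=\E^{u,\alpha}\Big[\xi+\int_0^T\phi(t,b^u_t,\alpha_t)dt-\delta N\Big],
\end{align}
where $W$ has drift $\breve a(t,b^u_t,\alpha_t)$ under the measure defining $\E^{u,\alpha}$. All coefficients may depend on the path of $W$.

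Perninge \cite{Per21} studied the max--min problem for a wide class of path-dependent models and expressed optimal controls through a sequential system of reflected backward stochastic differential equations (BSDEs). In \cite{Per23} he obtained a value for a formulation in which nature may react to the interventions. Bayraktar, Cosso and Pham \cite{BCP} treat Markovian robust switching, and show by an example without switching costs that the order of play can matter. These works concern existence and characterization. They leave open how much the operator loses through the fixed cost, and how ambiguity changes the way she should intervene.

Without ambiguity, such questions are answered by small-cost asymptotics. The operator tracks the frictionless optimizer $\theta$ within a band of width of order $\delta^{1/4}$ and loses an amount of order $\sqrt\delta$. See Dixit \cite{Dixit}, Altarovici, Muhle-Karbe and Soner \cite{AMS}, Basei \cite{Basei} and, for non-Markovian targets, Cai, Rosenbaum and Tankov \cite{CRT1,CRT2}. We develop the corresponding theory for the lower and upper values
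\begin{align*}
\Vl_\delta:=\sup_u\inf_\alpha J_\delta(u,\alpha),\qquad \Vu_\delta:=\inf_\alpha\sup_u J_\delta(u,\alpha).
\end{align*}
The first is the quantity studied in \cite{Per21}. In the second, nature must commit to a model without seeing the interventions. Between the two lie the values
\begin{align}\label{eq:Vn}
V^n_\delta:=\sup_{u^1,\ldots,u^n}\inf_\alpha\frac1n\sum_{i=1}^nJ_\delta(u^i,\alpha),\qquad \Vl_\delta=V^1_\delta\leq V^n_\delta\leq\Vu_\delta=:V^\infty_\delta.
\end{align}
They describe an operator who secretly draws one of $n$ controls. When $\breve a$ does not depend on the position, they also describe a fleet of $n$ units exposed to the same noise.

The results are easiest to read in the hedging model of Section~\ref{sec:hedging}. There the reward is $\int_0^T(b^u-\theta)dW-\frac\gamma2\int_0^T(b^u-\theta)^2dt-\delta N$, the drift of the scalar noise lies in $[-\kappa,\kappa]$, and $\theta$ has bounded volatility $\sigma$. For $\kappa=0$ the classical leading-order loss is $\sqrt{\gamma/3}\;\E[\int_0^T|\sigma_t|dt]\sqrt\delta$. For every $\kappa>0$ we prove that, as $\delta\to0$,
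\begin{align*}
\frac{-\Vl_\delta}{\delta^{1/3}}\to\Big(\frac{3\kappa^2}{4}\Big)^{1/3}\E\Big[\int_0^T|\sigma_t|^{2/3}dt\Big],\qquad
\frac{-\Vu_\delta}{\sqrt\delta\log(1/\delta)}\to\fc\sqrt\gamma\;\E\Big[\int_0^T|\sigma_t|dt\Big],
\end{align*}
where $\fc\in[1/8,\sqrt2/8]$ is an absolute constant. So even if nature cannot see the interventions, any amount of ambiguity multiplies the classical loss by a universal multiple of $\log(1/\delta)$.

The cube-root law holds far beyond this example. Theorem~\ref{thm:cube} gives the exact first-order term in any dimension and without concavity. Its main condition is that, at almost every time, the worst-case action is either unique or the worst-case actions pull the position in all directions. In the second case the minimized Hamiltonian has a corner at $\theta$, although the data are smooth, and tracking errors are charged linearly. This first-order effect of ambiguity goes back to Dow and Werlang \cite{DW}; see also Chen and Epstein \cite{CE}. Cube roots for given linear holding costs appear in Miller and Orr \cite{MO}, and \cite{CRT1,CRT2} treat homogeneous costs under a single probability measure. Here the corner is created by nature, which also responds to the loss itself, and the first-order term solves a BSDE that is in general non-linear. The use of an ergodic cell problem follows Soner and Touzi \cite{ST}.

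The logarithmic law is Theorem~\ref{thm:log}, and we know of no earlier appearance of this rate in impulse control. It is proved for smooth, uniformly concave rewards and a drift that does not depend on the position, when opposing worst cases persist on a time interval. That randomization can hedge ambiguity is an old observation of Raiffa \cite{Raiffa}. In our setting, nature can charge only the \emph{mean} tracking error of a secret lottery linearly. The operator may therefore assign each dyadic time scale of $\theta$ to a rare outcome of the lottery, in which she overreacts to that scale. Every scale between $\delta$ and $\sqrt\delta$ then costs about $\sqrt\delta$. To show that this cannot be improved, we construct a model for nature that follows the trend of $\theta$ on all these scales at once. Behind the logarithm is the fact that Brownian paths just fail to lie in the Besov space $B^{1/2}_{1,1}$ \cite{Roy}. Our constructions use the stop operators of hysteresis theory \cite{BS}, the alternating extrema of Neveu and Pitman \cite{NP}, and a truncation argument from real interpolation \cite{BL}.

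Our class of models is narrower than that of \cite{Per21}: the ambiguity is bounded, and the impulses act only through the current position. We do not use the results of that paper, and we do not determine the value of $\fc$.

Section~\ref{sec:prelim} fixes notation and introduces the frictionless problem. The lower value is treated in Section~\ref{sec:lower}, and the upper value and fleets in Section~\ref{sec:upper}. Section~\ref{sec:hedging} contains the application to robust hedging.

\section{Preliminaries\label{sec:prelim}}
Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mcF,\Prob)$ with augmented filtration $\bbF=(\mcF_t)_{0\leq t\leq T}$. We use the following notation:
\begin{itemize}
\item $\mcH^2$ is the space of progressively measurable processes with $\|\psi\|^2_{\mcH^2}:=\E[\int_0^T|\psi_t|^2dt]<\infty$, and $\mcS^2$ is the space of continuous adapted processes with square integrable supremum. ``Almost every'' refers to $dt\otimes d\Prob$.
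\item A process is \emph{elementary} if it is adapted and right-continuous, takes finitely many values, and is constant on the cells of a deterministic partition. Such processes are dense in $\mcH^2$. By rounding, a progressively measurable process with finitely many values is a limit in measure of elementary processes with the same values.
\item $\mcU$ is the set of $u=(\tau_j,\beta_j)_{j\leq N}$, where $N<\infty$ a.s., $\tau_1\leq\tau_2\leq\cdots\leq T$ are stopping times and $\beta_j$ is $\mcF_{\tau_j}$-measurable with values in $\R^m$. The position is $b^u_t:=b_{0-}+\sum_{\tau_j\leq t}\beta_j$ for a fixed $b_{0-}\in\R^m$.
\item $\mcA$ is the set of progressively measurable processes with values in a compact metric space $A$.
\item For a fixed $L>0$, $\PrM$ is the set of measures $d\bbQ=\mcE(\int\lambda\, dW)_Td\Prob$ with $\lambda$ progressively measurable and $|\lambda|\leq L$. The choice $\lambda_t=\breve a(t,b^u_t,\alpha_t)$ gives the measure $\bbQ^{u,\alpha}$ used in \eqref{eq:J}.
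\item $C$ denotes a constant that may change from line to line. It never depends on $\delta$, on $n$, on the controls or on $\bbQ\in\PrM$.
\end{itemize}
The densities of the measures in $\PrM$ are bounded in $L^2(\Prob)$. Hence, for all $\bbQ\in\PrM$,
\begin{align}\label{eq:CS}
\E^\bbQ[|X|]\leq C\|X\|_{L^2(\Prob)},\qquad \E^\bbQ\Big[\int_0^T|\psi_t|dt\Big]\leq C\|\psi\|_{\mcH^2}.
\end{align}
By the Burkholder--Davis--Gundy inequality we also have $\E^\bbQ[\int_0^T\psi\,dW]=\E^\bbQ[\int_0^T\psi\cdot\lambda\,dt]$ for $\psi\in\mcH^2$.

\subsection{The frictionless problem}
We set
\begin{align*}
H(t,b,z,\alpha):=z\cdot\breve a(t,b,\alpha)+\phi(t,b,\alpha),\qquad f(t,b,z):=\min_{\alpha\in A}H(t,b,z,\alpha).
\end{align*}
The following assumption is in force throughout.

\begin{ass}\label{ass:basic}
\begin{enumerate}[(i)]
\item The coefficients $\breve a$ and $\phi$ are progressively measurable. They and their gradients in $b$ are continuous in $(b,\alpha)$. Moreover, $|\breve a|\leq L$, $\phi$ is bounded above by a process in $\mcH^2$, and $\xi\in L^2(\mcF_T)$.
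\item There are $(Y^0,Z^0,F)\in\mcS^2\times\mcH^2\times\mcH^2$ and a process $\theta$, the \emph{target}, such that
\begin{align*}
Y^0_t=\xi+\int_t^TF_sds-\int_t^TZ^0_sdW_s,\qquad F_t=f(t,\theta_t,Z^0_t)=\max_{b\in\R^m}f(t,b,Z^0_t).
\end{align*}
\item We have $\theta_t=\theta_0+\int_0^t\sigma_sdW_s+R_t$. The operator norm of $\sigma$ is bounded by a constant $\bs>0$, and $R$ is continuous and adapted with total variation in $L^4$.
\end{enumerate}
\end{ass}

By (iii) and \eqref{eq:CS}, every bounded progressively measurable $\psi$ satisfies
\begin{align}\label{eq:drift}
\Big|\E^\bbQ\Big[\int_0^T\psi_t\cdot d\theta_t\Big]\Big|\leq C\|\psi\|_\infty,\qquad\bbQ\in\PrM.
\end{align}

\begin{lem}\label{lem:regret}
Let $D_t(b,\alpha):=F_t-H(t,b,Z^0_t,\alpha)$. For all $(u,\alpha)\in\mcU\times\mcA$,
\begin{align*}
Y^0_0-J_\delta(u,\alpha)=\E^{u,\alpha}\Big[\int_0^TD_t(b^u_t,\alpha_t)dt+\delta N\Big]\in(-\infty,\infty].
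\end{align*}
\end{lem}

\noindent\emph{Proof.} The BSDE gives $\E^{u,\alpha}[\xi]=Y^0_0+\E^{u,\alpha}[\int_0^T(Z^0_t\cdot\breve a(t,b^u_t,\alpha_t)-F_t)dt]$. Insert this in \eqref{eq:J}.\qed\\

The same identity holds with $\delta=0$ for any progressively measurable position. Since $\max_\alpha D_t(b,\alpha)\geq0$, with equality at $b=\theta_t$, the number $Y^0_0$ is the frictionless robust value.

\begin{lem}\label{lem:count}
Let $x$ be a coordinate of $\theta$, let $r>0$, and let $[S_k,S_k']$ be non-overlapping stochastic intervals in $[0,T]$. On the $k$-th interval let $\Delta$ be one of the processes
\begin{align*}
x_t-x_{S_k},\qquad x_t-\min_{[S_k,t]}x,\qquad\max_{[S_k,t]}x-x_t,
\end{align*}
chosen in an $\mcF_{S_k}$-measurable way, and suppose that $|\Delta|\leq r$. Under each $\bbQ\in\PrM$, the expected number of intervals that end with $|\Delta|=r$ is at most $\bs^2T/r^2+C/r$.
\end{lem}

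\noindent\emph{Proof.} In each case $\Delta$ starts from zero and $d(\Delta^2)=\pm2\Delta\,dx+d\langle x\rangle$. Sum over the intervals and apply \eqref{eq:drift}.\qed

\section{The lower value and a cube-root law\label{sec:lower}}

\subsection{Assumptions}
We denote the set of worst-case actions at the target, and the marginal reward under an action, by
\begin{align*}
A_t:=\mathop{\arg\min}_{\alpha\in A}H(t,\theta_t,Z^0_t,\alpha),\qquad p_t(\alpha):=\nabla_bH(t,\theta_t,Z^0_t,\alpha).
\end{align*}
We call $(t,\omega)$ a \emph{kink time} if $0$ is an interior point of the convex hull of $p_t(A_t)$.

\begin{ass}\label{ass:cube}
\begin{enumerate}[(i)]
\item The process $\ell_t:=\sup\{|\nabla_bH(t,b,Z^0_t,\alpha)|:|b-\theta_t|\leq1,\ \alpha\in A\}$ belongs to $\mcH^2$.
\item For almost every $(t,\omega)$ and all $r>0$, we have $\sup_{|b-\theta_t|\geq r}f(t,b,Z^0_t)<F_t$.
\item For almost every $(t,\omega)$, either $A_t$ is a singleton or $(t,\omega)$ is a kink time.
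\end{enumerate}
\end{ass}

This assumption is in force in the present section. By Danskin's theorem on directional derivatives of a minimum \cite{Danskin}, as $\eps\to0$,
\begin{align}\label{eq:g}
g^\eps_t(y,z):=\frac{F_t-f(t,\theta_t+\eps y,Z^0_t-\eps z)}{\eps}\ \longrightarrow\ g_t(y,z):=\max_{\alpha\in A_t}\{z\cdot\breve a(t,\theta_t,\alpha)-p_t(\alpha)\cdot y\}.
\end{align}
The convergence is locally uniform in $y$, because the functions are locally equi-Lipschitz. At a kink time, $g_t(y,z)\to\infty$ as $|y|\to\infty$. If $A_t$ is a singleton, then $g_t(\cdot,0)\geq0$ forces $p_t=0$ on $A_t$, so that $g_t(\cdot,z)$ is constant.

\subsection{The cell problem}
Let $B$ be an auxiliary $d$-dimensional Brownian motion. For a Lipschitz function $G:\R^m\to\R$ and a matrix $\sigma$ we define
\begin{align}\label{eq:cell}
\Lambda(G,\sigma):=\inf_{x,\tau}\frac{1+\E[\int_0^\tau G(x+\sigma B_s)ds]}{\E[\tau]},
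\end{align}
where $x\in\R^m$ and $\tau$ is a bounded stopping time with $\E[\tau]>0$. This is the least average cost of a process that is reset at unit cost. We write $\mcL w:=\frac12{\rm tr}(\sigma\sigma^\top\nabla^2w)$ and $\osc w:=\sup w-\inf w$. We also fix a countable set $\mcW\subset C^2_c(\R^m)$ that contains $0$ and is dense in the $C^2$-norm.

\begin{lem}\label{lem:cell}
Let $G$ be Lipschitz and either constant or tending to $\infty$ at infinity, and let $\Lambda=\Lambda(G,\sigma)$. If $w\in C^2_c$ and $\osc w\leq1$, then $\inf(G-\mcL w)\leq\Lambda$. Moreover, for each $\eta>0$:
\begin{enumerate}[a)]
\item there is a $w\in\mcW$ with $\osc w\leq1$ and $G-\mcL w\geq\Lambda-\eta$ on $\R^m$;
\item there is a $w\in\mcW$ with $\max w\geq2$ and $G-\mcL w\leq\Lambda+\eta$ on $\{w\geq1\}$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} The first claim follows from Dynkin's formula. If $G$ is constant, then $\Lambda=G$. In that case we take $w=0$ in a), and in b) we approximate a large dilation of a function with maximum greater than $2$.

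Suppose that $G$ tends to $\infty$. For $\lambda\in\R$ and $\varrho>0$ let
\begin{align*}
v(x):=\sup_\tau\E\Big[\int_0^\tau e^{-\varrho s}(\lambda-G(x+\sigma B_s))ds\Big].
\end{align*}
This function is non-negative and Lipschitz, and it tends to $0$ at infinity by dominated convergence. By the theory of optimal stopping \cite{PS}, the process $e^{-\varrho t}v(x+\sigma B_t)+\int_0^te^{-\varrho s}(\lambda-G(x+\sigma B_s))ds$ is a supermartingale, and it is a martingale until $x+\sigma B$ enters $\{v=0\}$. We average over $x$ with a smooth mollifier of radius $h$ and denote the mollified functions by $v_h$ and $G_h$. This gives
\begin{align}\label{eq:vi}
G_h-\mcL v_h\geq\lambda-\varrho v_h,
\end{align}
with equality at each point whose $2h$-neighbourhood lies in $\{v>0\}$.

For a), take $\lambda=\Lambda$. The discounted integral up to $\tau$ is the average, with weight $\varrho e^{-\varrho t}dt$, of the undiscounted integrals up to $\tau\wedge t$. Hence $v\leq1$ by \eqref{eq:cell}. If $\varrho$, $h$ and $s>0$ are small, then $\tilde w:=(1-s)v_h$ takes values in $[0,1-s]$ and satisfies $G-\mcL\tilde w\geq\Lambda-\eta/2$. Its derivatives are bounded and $G$ tends to $\infty$, so the inequality survives multiplication of $\tilde w$ by a sufficiently wide cut-off. Any element of $\mcW$ close enough to the product satisfies a).

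For b), take $\lambda=\Lambda+\eta/2$. By \eqref{eq:cell} we have $\max v>1+4s$ for some small $\varrho$ and some $s\in(0,1/4)$. For small $h$, equality holds in \eqref{eq:vi} on the compact set $\{v_h\geq s\}$, and $G-\mcL v_h\leq\Lambda+3\eta/4$ there. Let $\chi$ be a cut-off with values in $[0,1]$ that equals $1$ near this set, and put $\tilde w:=(v_h+1-2s)\chi$. Then $\max\tilde w>2$ and $\{\tilde w\geq1-s\}=\{v_h\geq s\}$. Any element of $\mcW$ close enough to $\tilde w$ satisfies b).\qed\\

We now define the driver
\begin{align*}
\Lambda_t(z):=\Lambda(g_t(\cdot,z),\sigma_t),
\end{align*}
and write $\mcL_t$ for the operator associated with $\sigma_t$. By Lemma~\ref{lem:cell}, $\Lambda_t(z)$ is the supremum of $\inf_y(g_t(y,z)-\mcL_tw(y))$ over countably many $w$, so it is progressively measurable. It is $L$-Lipschitz in $z$, and $0\leq\Lambda_t(0)\leq1+C\ell_t$. By \cite{PP} there is a unique $(Y^1,Z^1)\in\mcS^2\times\mcH^2$ with
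\begin{align}\label{eq:bsde1}
Y^1_t=\int_t^T\Lambda_s(Z^1_s)ds-\int_t^TZ^1_sdW_s.
\end{align}

\subsection{Convergence}
We abbreviate $G^\eps_t:=g^\eps_t(\cdot,Z^1_t)$, $G_t:=g_t(\cdot,Z^1_t)$ and $\Lambda_t:=\Lambda_t(Z^1_t)$. For $u\in\mcU$ and $\bbQ\in\PrM$ we set
\begin{align*}
y_t:=\frac{b^u_t-\theta_t}{\eps},\qquad I_\eps(u,\bbQ):=\E^\bbQ\Big[\int_0^T(G^\eps_t(y_t)-\Lambda_t)dt+\eps^2N\Big].
\end{align*}

\begin{prop}\label{prop:hom}
\begin{enumerate}[a)]
\item We have $\liminf_{\eps\to0}\inf_{u,\bbQ}I_\eps(u,\bbQ)\geq0$.
\item For each $\eta>0$ there are controls $u_\eps$ and a constant $C_\eta$ such that $|b^{u_\eps}-\theta|\leq C_\eta\eps$ and $\limsup_{\eps\to0}\sup_\bbQ I_\eps(u_\eps,\bbQ)\leq\eta$.
\end{enumerate}
\end{prop}

\noindent\emph{Proof.} Let $\Psi:=1+\ell+|Z^1|\in\mcH^2$. We have $|\Lambda_t|\leq C\Psi_t$ and $G^\eps_t\geq-L|Z^1_t|$. If $\eps|y|\leq1$, then also $G^\eps_t(y)\leq\ell_t|y|+L|Z^1_t|$.

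\emph{Step 1.} Fix $\eta>0$. We claim that for almost every $(t,\omega)$ there is a $w\in\mcW$ with $\osc w\leq1$ and
\begin{align}\label{eq:sub}
\liminf_{\eps\to0}\inf_y(G^\eps_t(y)-\mcL_tw(y))\geq\Lambda_t-\eta.
\end{align}
At a kink time, \eqref{eq:g} and Assumption~\ref{ass:cube}(ii) give $F_t-f(t,b,Z^0_t)\geq k(|b-\theta_t|\wedge1)$ for some $k=k(t,\omega)>0$. Thus $G^\eps_t(y)\geq k(|y|\wedge\eps^{-1})-L|Z^1_t|$. Only a bounded set of $y$ therefore matters, and the claim follows from Lemma~\ref{lem:cell}a) and locally uniform convergence.

If $A_t=\{\alpha^*\}$, then $\Lambda_t=Z^1_t\cdot\breve a(t,\theta_t,\alpha^*)$ and we take $w=0$. Let $b_\eps$ maximize $f(t,\cdot,Z^0_t-\eps Z^1_t)$ up to $\eps^2$, and let $\alpha_\eps$ minimize $H(t,b_\eps,Z^0_t,\cdot)$. Then $b_\eps\to\theta_t$ by Assumption~\ref{ass:cube}(ii), and hence $\alpha_\eps\to\alpha^*$. The claim follows from
\begin{align*}
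f(t,b_\eps,Z^0_t-\eps Z^1_t)\leq F_t-\eps Z^1_t\cdot\breve a(t,b_\eps,\alpha_\eps).
\end{align*}

\emph{Step 2.} Enumerate the elements of $\mcW$ with $\osc w\leq1$ as $w_0,w_1,\ldots$, and let $i_t$ be the first index for which \eqref{eq:sub} holds. The defect
\begin{align*}
\psi^\eps_t(i):=\Big(\Lambda_t-\inf_y(G^\eps_t(y)-\mcL_tw_i(y))\Big)^+
\end{align*}
is at most $C_i\Psi_t$, and $\limsup_\eps\psi^\eps_t(i_t)\leq\eta$. First choose $k$ such that $C_0\|\Psi\ett_{[i>k]}\|_{\mcH^2}\leq\eta$. Then choose an elementary process $\iota$ with values in $\{0,\ldots,k\}$ that differs from $i\ett_{[i\leq k]}$ only on a set $E$ with $\max_{j\leq k}C_j\|\Psi\ett_E\|_{\mcH^2}\leq\eta$. Dominated convergence and \eqref{eq:CS} give
\begin{align}\label{eq:defect}
\limsup_{\eps\to0}\sup_\bbQ\E^\bbQ\Big[\int_0^T\psi^\eps_t(\iota_t)dt\Big]\leq C\eta,
\end{align}
with $C$ independent of $\eta$.

\emph{Step 3.} Between interventions, $\eps^2dw(y_t)=\mcL_tw(y_t)dt-\eps\nabla w(y_t)\cdot d\theta_t$. Let $\Sigma$ be the sum of the jumps of $w_{\iota_t}(y_t)$ caused by interventions. The process $\iota$ changes a bounded number of times, so \eqref{eq:drift} yields
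\begin{align}\label{eq:ito}
\eps^2\E^\bbQ[\Sigma]=-\E^\bbQ\Big[\int_0^T\mcL_tw_{\iota_t}(y_t)dt\Big]+O(\eps),
\end{align}
uniformly in $u$ and $\bbQ$. Since $\Sigma\leq N$, we get $I_\eps(u,\bbQ)\geq-\E^\bbQ[\int_0^T\psi^\eps_t(\iota_t)dt]-O(\eps)$. Together with \eqref{eq:defect} this proves a).

\emph{Step 4.} For b), enumerate instead the elements of $\mcW$ with $\max w\geq2$, and fix points $x_i$ with $w_i(x_i)\geq2$. Let $i_t$ be the first index for which Lemma~\ref{lem:cell}b) holds for $(G_t,\sigma_t)$, and put
\begin{align*}
\psi^\eps_t(i):=\sup_{y:\,w_i(y)\geq1}(G^\eps_t(y)-\mcL_tw_i(y)-\Lambda_t)^+.
\end{align*}
The set $\{w_i\geq1\}$ is compact. Hence $\psi^\eps_t(i)\leq C_i\Psi_t$ for $\eps\leq\eps_i$, and $\limsup_\eps\psi^\eps_t(i_t)\leq\eta$. As in Step 2 we find an elementary $\iota$ satisfying \eqref{eq:defect}.

Let $u_\eps$ reset $y_t$ to $x_{\iota_t}$ at the partition points of $\iota$, including $0$, and whenever $w_{\iota_t}(y_t)$ falls to $1$. There are finitely many interventions because $\theta$ is continuous, and $y$ stays bounded. Each intervention away from the partition points raises $w_{\iota_t}(y_t)$ by at least $1$, so $N\leq\Sigma+O(1)$. By \eqref{eq:ito}, $I_\eps(u_\eps,\bbQ)\leq\E^\bbQ[\int_0^T\psi^\eps_t(\iota_t)dt]+O(\eps)$. As $\eta$ was arbitrary, b) follows.\qed

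\begin{thm}\label{thm:cube}
Under Assumptions~\ref{ass:basic} and \ref{ass:cube},
\begin{align*}
\Vl_\delta=Y^0_0-\delta^{1/3}Y^1_0+o(\delta^{1/3})\qquad\text{as }\delta\to0,
\end{align*}
where $Y^1$ solves \eqref{eq:bsde1}. We have $Y^1_0\geq0$, and $Y^1_0>0$ if and only if the kink times at which $\sigma_t\neq0$ form a set of positive measure.
\end{thm}

\noindent\emph{Proof.} Let $\eps=\delta^{1/3}$. By \eqref{eq:bsde1}, $Y^1_0=\E^{u,\alpha}[\int_0^T(\Lambda_t-Z^1_t\cdot\breve a(t,b^u_t,\alpha_t))dt]$ for all $(u,\alpha)$. With Lemma~\ref{lem:regret} this gives
\begin{align*}
\frac{Y^0_0-J_\delta(u,\alpha)}{\eps}-Y^1_0=\E^{u,\alpha}\Big[\int_0^T\Big(\frac{F_t-H(t,b^u_t,Z^0_t-\eps Z^1_t,\alpha_t)}{\eps}-\Lambda_t\Big)dt+\eps^2N\Big]\leq I_\eps(u,\bbQ^{u,\alpha}).
\end{align*}
Equality holds when $\alpha_t$ is a measurable minimizer of $H(t,b^u_t,Z^0_t-\eps Z^1_t,\cdot)$. Hence
\begin{align*}
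\inf_{u,\bbQ}I_\eps(u,\bbQ)\leq\frac{Y^0_0-\Vl_\delta}{\eps}-Y^1_0\leq\inf_u\sup_\bbQ I_\eps(u,\bbQ),
\end{align*}
and Proposition~\ref{prop:hom} gives the expansion.

Linearizing \eqref{eq:bsde1} in $z$, we find that $Y^1_0=\E^\bbQ[\int_0^T\Lambda_t(0)dt]$ for some $\bbQ\in\PrM$. If $A_t$ is a singleton or $\sigma_t=0$, then $\Lambda_t(0)=0$, as we see by taking $x=0$ and $\tau$ large. At a kink time with $\sigma_t\neq0$ we have $g_t(y,0)\geq k|y|$ with $k>0$. Let $w$ be a small positive multiple of a function in $C^2_c$ that equals $-|y|^2$ on the unit ball. Then $\inf(g_t(\cdot,0)-\mcL_tw)>0$, so $\Lambda_t(0)>0$ by Lemma~\ref{lem:cell}.\qed

\section{The upper value and a logarithmic law\label{sec:upper}}

\subsection{Assumptions}
In this section we replace Assumption~\ref{ass:cube} by the following one.

\begin{ass}\label{ass:log}
\begin{enumerate}[(i)]
\item The drift $\breve a$ does not depend on $b$, and $p_t(\alpha)$ is bounded uniformly in $(t,\omega,\alpha)$. For some $0<\gamma\leq\Gamma$, the function $\phi+\frac\gamma2|b|^2$ is concave in $b$ and $\phi+\frac\Gamma2|b|^2$ is convex in $b$.
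\item There are a unit vector $e$, a constant $\kappa>0$, stopping times $S\leq S'\leq T$ and actions $\alpha_t(\lambda)\in A_t$, jointly progressively measurable in $(t,\omega)$ and Borel in $\lambda\in[-\kappa,\kappa]$, such that
\begin{align*}
p_t(\alpha_t(\lambda))=\lambda e\,\ett_{[S,S']}(t),\qquad\Theta:=\inf_{\bbQ\in\PrM}\E^\bbQ\Big[\int_S^{S'}|\sigma_t^\top e|^2dt\Big]>0.
\end{align*}
\end{enumerate}
\end{ass}

\begin{rem}
Suppose that $A$ is convex and $H$ is convex in $\alpha$. Then $A_t$ is convex, $p_t$ is affine on $A_t$, and $0\in p_t(A_t)$. Condition (ii) then asks that $p_t(A_t)$ contain both $\kappa e$ and $-\kappa e$ during an interval on which $e\cdot\theta$ diffuses.
\end{rem}

The measure no longer depends on $u$, and we write $\E^\alpha$ for the expectation. By concavity,
\begin{align}\label{eq:Dlow}
D_t(b,\alpha_t(\lambda))\geq\frac\gamma2y^2-\lambda y\,\ett_{[S,S']}(t),\qquad y:=e\cdot(b-\theta_t).
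\end{align}

\subsection{A multiscale model for nature}

\begin{prop}\label{prop:nature}
For each $q>1$ there are controls $\alpha^\delta\in\mcA$ such that, uniformly in $u\in\mcU$,
\begin{align*}
Y^0_0-J_\delta(u,\alpha^\delta)\geq\Big(\frac{q-1}{q^3\log q}\,\frac{\sqrt\gamma\,\Theta}{8\bs}-o(1)\Big)\sqrt\delta\log(1/\delta)\qquad\text{as }\delta\to0.
\end{align*}
\end{prop}

\noindent\emph{Proof.} In this proof $C$ may depend on $q$. Let
\begin{align*}
h_j:=\delta^{1/4}q^j,\qquad c_j:=\frac{\gamma(q-1)}{2q^2}h_j,\qquad r_j:=\frac{\bs\sqrt{\delta/\gamma}}{h_{j+1}}.
\end{align*}
All sums run over those $j\geq1$ for which $h_j\leq2\kappa/\gamma$. There are $(1+o(1))\log(1/\delta)/(4\log q)$ such indices. Summing geometric series, we obtain for all $h>0$
\begin{align}\label{eq:sums}
c_jr_j=\frac{q-1}{2q^3}\bs\sqrt{\gamma\delta},\qquad\sum_{j:\,h_j\leq h}c_j\leq\frac{\gamma h}{2q},\qquad\sum_{j:\,h_{j+1}>h}\frac{c_jr_j^2}{\bs^2}\leq\frac{\delta}{2h}.
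\end{align}

\emph{The model.} Put $x:=e\cdot\theta$ and $v_t:=|\sigma_t^\top e|^2/\bs^2\in[0,1]$. On $[S,S']$, let $s^j$ be the two-sided Skorokhod reflection of $x-x_S$ in $[-r_j,r_j]$. Define
\begin{align*}
\lambda_t:=v_t\sum_jc_j\sgn(s^j_t)\ \text{ on }[S,S'],\qquad\lambda_t:=0\ \text{ elsewhere}.
\end{align*}
Then $|\lambda|\leq\kappa$ by \eqref{eq:sums}, and we set $\alpha^\delta_t:=\alpha_t(\lambda_t)$. This control does not depend on $u$.

\emph{A test process.} Let $\Phi_j(s):=(2r_js-s|s|)/\bs^2$ on $[-r_j,r_j]$. We have $|\Phi_j|\leq r_j^2/\bs^2$. The derivative $\Phi_j'(s)=2(r_j-|s|)/\bs^2$ is Lipschitz and vanishes at $\pm r_j$. Hence
\begin{align*}
d\Phi_j(s^j_t)=\Phi_j'(s^j_t)dx_t-v_t\sgn(s^j_t)dt.
\end{align*}
Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-q,q)$. Put $\chi_j(y):=y\chi(y/h_j)$. Given $u\in\mcU$, let $y_t:=e\cdot(b^u_t-\theta_t)$ and
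\begin{align*}
P_t:=\sum_jc_j\Phi_j(s^j_t)\chi_j(y_t).
\end{align*}
Only indices with $h_{j+1}>|y_t|$ contribute, so $|P|\leq\delta/2$ by \eqref{eq:sums}. An intervention therefore changes $P$ by at most $\delta$. Between interventions $dy=-dx$, and It\^o's formula gives $dP=\dot P\,dt+\sum_jc_j(\Phi_j'\chi_j-\Phi_j\chi_j')dx$, where
\begin{align*}
\dot P=-v\sum_jc_j\sgn(s^j)\chi_j(y)-\sum_j\mu^j\chi_j'(y)+\frac{\bs^2v}{2}\sum_jc_j\Phi_j(s^j)\chi_j''(y),\qquad\mu^j:=2vc_j(r_j-|s^j|).
\end{align*}
The coefficient of $dx$ is bounded by $C\sum_j(\sqrt\delta\,h_j+\delta/h_j)\leq C\sqrt\delta$. By \eqref{eq:drift},
\begin{align}\label{eq:Pdot}
\E^{\alpha^\delta}\Big[\int_S^{S'}\dot P_tdt+\delta N\Big]\geq-C\sqrt\delta.
\end{align}

\emph{A pointwise estimate.} On $[S,S']$ we have
\begin{align*}
-\lambda y-\dot P-\sum_j\mu^j=-v\sum_jc_j\sgn(s^j)(y-\chi_j(y))-\sum_j\mu^j(1-\chi_j'(y))-\frac{\bs^2v}{2}\sum_jc_j\Phi_j(s^j)\chi_j''(y).
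\end{align*}
On the right-hand side only indices with $h_j<|y|$ contribute. By \eqref{eq:sums}, the first term is at most $\gamma y^2/(2q)$ in absolute value. The second sum has at most $C|y|/\delta^{1/4}$ non-zero terms, each bounded by $C\sqrt\delta$. The third has at most one non-zero term, bounded by $C\delta/h_j^2\leq C\sqrt\delta$. Young's inequality bounds $C\delta^{1/4}|y|$ by $\frac\gamma2(1-\frac1q)y^2+C\sqrt\delta$, and so
\begin{align*}
\frac\gamma2y^2-\lambda y\geq\dot P+\sum_j\mu^j-C\sqrt\delta.
\end{align*}
Combining this with Lemma~\ref{lem:regret}, \eqref{eq:Dlow} and \eqref{eq:Pdot}, we arrive at
\begin{align*}
Y^0_0-J_\delta(u,\alpha^\delta)\geq\sum_j\E^{\alpha^\delta}\Big[\int_S^{S'}\mu^j_tdt\Big]-C\sqrt\delta.
\end{align*}

\emph{The contribution of one scale.} The function $r_js^2-\frac23|s|^3$ is non-negative on $[-r_j,r_j]$. Its derivative vanishes at $\pm r_j$ and is bounded by $r_j^2$, and half its second derivative is $r_j-2|s|$. It\^o's formula and \eqref{eq:drift} give $\E^{\alpha^\delta}[\int_S^{S'}(r_j-2|s^j|)d\langle x\rangle]\geq-Cr_j^2$. Therefore
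\begin{align*}
\E^{\alpha^\delta}\Big[\int_S^{S'}\mu^j_tdt\Big]=\frac{c_j}{\bs^2}\E^{\alpha^\delta}\Big[\int_S^{S'}2(r_j-|s^j|)d\langle x\rangle\Big]\geq\frac{c_jr_j}{\bs^2}(\Theta-Cr_j).
\end{align*}
As $r_j\leq C\delta^{1/4}$, summing over $j$ completes the proof.\qed

\subsection{A merit order for the fleet}
The next result shows that a fleet of $n$ units can imitate a single unit with fixed cost $\delta/n$, at an additional cost that is logarithmic in $n$.

\begin{prop}\label{prop:merit}
Let $n\geq1$ and $\delta\leq1$, and let $u\in\mcU$ satisfy $|b^u-\theta|\leq\eta$ on $[0,T]$. There are $u^1,\ldots,u^n\in\mcU$ such that, for all $\alpha\in\mcA$,
\begin{align*}
\frac1n\sum_{i=1}^nJ_\delta(u^i,\alpha)\geq J_{\delta/n}(u,\alpha)-m\bs T\sqrt{\Gamma\delta/8}\,\log n-C(\sqrt\delta+n\eta^2).
\end{align*}
\end{prop}

\noindent\emph{Proof.} We construct positions $b^1,\ldots,b^n$ whose average is $b^u$. Since $\phi+\frac\Gamma2|b|^2$ is convex, the average running reward is then at least that of $b^u$ minus $\frac{\Gamma}{2n}\sum_i|b^i-b^u|^2$. We treat each coordinate separately. Let $x$ and $b$ be corresponding coordinates of $\theta$ and $b^u$.

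Let $K\geq0$ be the largest even integer with $K(K+1)/2\leq n-1$. Then $K\leq\sqrt{2n}\leq K+3$, and $\mathsf H:=\sum_{k=1}^K1/k\leq\frac12\log n+2$. Define $\eps$ by $n\eps^2=\bs\sqrt{8\delta/\Gamma}$, and let $\hat x_t$ be the point of $x_0+\eps\mathbb Z$ that $x$ has visited most recently.

We maintain a base point $c$ and signs $\varsigma_1,\ldots,\varsigma_K\in\{-1,1\}$ such that
\begin{align*}
\hat x=c+\frac\eps2\sum_{k=1}^K\varsigma_k.
\end{align*}
A \emph{cycle} starts with $c=\hat x$ and alternating signs. When $\hat x$ steps up we flip the negative sign of lowest index, and when it steps down we flip the positive sign of lowest index. If there is no such sign, a new cycle starts. This happens exactly when $|x-c|$ reaches $(K/2+1)\eps$. The positions are assigned as follows:
\begin{itemize}
\item for each $k\leq K$, exactly $k$ units hold $c+n\eps\varsigma_k/(2k)$;
\item one balancing unit, the same for all coordinates, holds $c+n(b-\hat x)$;
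\item the remaining units hold $c$.
\end{itemize}
The average position is $b$. The mean square deviation from $b$ is at most that from $c$, which equals
\begin{align}\label{eq:var}
\frac{n\eps^2}{4}\mathsf H+n(b-\hat x)^2\leq\frac{n\eps^2}{4}\mathsf H+C\sqrt\delta+2n\eta^2.
\end{align}

We now count interventions. By Lemma~\ref{lem:count}, the expected number of cycles is at most $C/\sqrt\delta$, and the expected number of steps of $\hat x$ is at most $Cn/\sqrt\delta$.

Just after $\varsigma_k$ flips up, $\varsigma_1,\ldots,\varsigma_k$ are all positive. Just after its next flip in the same cycle, they are all negative. Between these flips, consider the last step after which the first $k$ signs are all positive. Every later step, up to the second flip, changes one of these $k$ signs. Hence $x$ falls by $k\eps$ during that period. The case of a downward flip is symmetric. We apply Lemma~\ref{lem:count} to intervals that begin at the flips of $\varsigma_k$, and end when the opposite move first reaches size $k\eps$, when the cycle ends, or at $T$. The first flip of each cycle is counted separately. It follows that the expected number of flips of $\varsigma_k$ is at most
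\begin{align*}
\frac{\bs^2T}{k^2\eps^2}+\frac{C}{k\eps}+\frac{C}{\sqrt\delta}.
\end{align*}

A new cycle requires at most $n$ interventions and a flip of $\varsigma_k$ requires $k$. The balancing unit acts at the steps of $\hat x$ and at the interventions of $u$. The latter cost $\delta N/n$ per unit, once for all coordinates. The expected cost per unit of all other interventions is at most
\begin{align}\label{eq:cost}
\frac{\delta\bs^2T}{n\eps^2}\mathsf H+\frac{C\delta K}{n\eps}+C\sqrt\delta\leq\frac{\delta\bs^2T}{n\eps^2}\mathsf H+C\sqrt\delta.
\end{align}
We multiply \eqref{eq:var} by $\Gamma T/2$ and add \eqref{eq:cost}. By the choice of $\eps$, the coefficient of $\mathsf H$ is $2\bs T\sqrt{\Gamma\delta/8}$. Summing over the $m$ coordinates gives the result.\qed

\begin{thm}\label{thm:log}
Under Assumptions~\ref{ass:basic} and \ref{ass:log} there are $c,C,\delta_0>0$ such that, for all $\delta\leq\delta_0$ and all $n\in\{1,2,\ldots,\infty\}$,
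\begin{align}\label{eq:fleet}
c\Big(\Big(\frac\delta n\Big)^{1/3}+\sqrt\delta\log\frac1\delta\Big)\leq Y^0_0-V^n_\delta\leq C\Big(\Big(\frac\delta n\Big)^{1/3}+\sqrt\delta\log\frac1\delta\Big).
\end{align}
Moreover,
\begin{align}\label{eq:const}
\frac{\sqrt\gamma\,\Theta}{8\bs}\leq\liminf_{\delta\to0}\frac{Y^0_0-\Vu_\delta}{\sqrt\delta\log(1/\delta)}\leq\limsup_{\delta\to0}\frac{Y^0_0-\Vu_\delta}{\sqrt\delta\log(1/\delta)}\leq\frac{m\bs T\sqrt{2\Gamma}}{8}.
\end{align}
\end{thm}

\noindent\emph{Proof.} \emph{Lower bounds.} Letting $q\downarrow1$ in Proposition~\ref{prop:nature} gives the first inequality in \eqref{eq:const}. Since $V^n_\delta\leq\Vu_\delta$, it remains to show that the loss is at least a multiple of $\eps:=(\delta/n)^{1/3}$ when $n$ is finite.

Given $u^1,\ldots,u^n$, let $y:=e\cdot(\frac1n\sum_ib^{u^i}-\theta)/\eps$, and let $N$ be the total number of interventions. If nature uses $\alpha_t:=\alpha_t(-\kappa\sgn y_t)$, then \eqref{eq:Dlow} shows that the average loss is at least $\eps\,\E^\alpha[\int_S^{S'}\kappa|y_t|dt+\eps^2N]$. Let $w\in C^2_c(\R)$ be a small positive multiple of a function that equals $-y^2$ on $[-1,1]$. Then $\osc w\leq1$, and for some $c>0$ we have $\kappa|y|-\frac12aw''(y)\geq ca$ for all $y\in\R$ and $a\in[0,\bs^2]$. Applying It\^o's formula to $\eps^2w(y_t)$ on $[S,S']$, as in \eqref{eq:ito}, we find that the average loss is at least $\eps(c\Theta-C\eps)$.

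\emph{Upper bounds.} Let $n_0:=\lceil\delta^{-1/2}\rceil$, suppose first that $n\leq2n_0$, and put $\eps=(\delta/n)^{1/3}$. Let $u$ reset a coordinate of the position to that of $\theta$ at time $0$ and whenever the two differ by $\eps$. Assumption~\ref{ass:log}(i) gives $D_t(b,\alpha)\leq C|b-\theta_t|+\frac\Gamma2|b-\theta_t|^2$. By Lemmas~\ref{lem:regret} and \ref{lem:count}, we have $Y^0_0-J_{\delta/n}(u,\alpha)\leq C\eps$ for all $\alpha$. Since $n\eps^2\leq C\sqrt\delta$, Proposition~\ref{prop:merit} yields a fleet whose average loss against every $\alpha$ is at most
\begin{align*}
C(\delta/n)^{1/3}+\frac{m\bs T\sqrt{2\Gamma}}{8}\sqrt\delta\log(1/\delta)+C\sqrt\delta.
\end{align*}
A larger fleet can be split into groups with sizes between $n_0$ and $2n_0$. For such groups the first term is at most $C\sqrt\delta$. Finally, $\Vu_\delta\geq V^{n_0}_\delta$.\qed

\begin{cor}
Suppose that Assumptions~\ref{ass:basic}, \ref{ass:cube} and \ref{ass:log} all hold. Then $Y^1_0>0$ and $\Vu_\delta-\Vl_\delta\sim Y^1_0\delta^{1/3}$ as $\delta\to0$. If $n=n(\delta)$ satisfies $n\sqrt\delta\log^3(1/\delta)\to0$, then $Y^0_0-V^n_\delta\sim Y^1_0(\delta/n)^{1/3}$.
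\end{cor}

\noindent\emph{Proof.} The first two claims follow from Theorems~\ref{thm:cube} and \ref{thm:log}. Averaging the positions of a fleet and using concavity gives $V^n_\delta\leq\Vl_{\delta/n}$. For the reverse bound, apply Proposition~\ref{prop:merit} to the controls of Proposition~\ref{prop:hom}b) with $\eps=(\delta/n)^{1/3}$. The additional loss is $O(\sqrt\delta\log(1/\delta))=o(\eps)$.\qed

\begin{rem}
Against the frictionless worst case $\alpha_t(0)$ we have $D_t\leq\frac\Gamma2|b-\theta_t|^2$, and a band of width $\delta^{1/4}$ loses only $O(\sqrt\delta)$. An operator who first computes this worst-case model and then applies the classical asymptotics therefore underestimates her loss by an unbounded factor, whichever of the values in \eqref{eq:Vn} is relevant.
\end{rem}

\section{Application to robust hedging\label{sec:hedging}}
Let $d=m=1$, let $\kappa,\gamma>0$, and let $\theta$ be any process satisfying Assumption~\ref{ass:basic}(iii). We take
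\begin{align}\label{eq:hedge}
A=[-\kappa,\kappa],\qquad\breve a=\alpha,\qquad\xi=0,\qquad\phi(t,b,\alpha)=\alpha(b-\theta_t)-\frac\gamma2(b-\theta_t)^2.
\end{align}
Here $\theta$ is the replicating position of a path-dependent claim on an asset with price $W$. The operator receives the hedging error $\int(b^u-\theta)dW$ and is penalized for its quadratic variation. We have $Y^0=Z^0=0$, $A_t=A$ and $p_t(\alpha)=\alpha$, and Assumptions~\ref{ass:basic} and \ref{ass:cube} hold.

\begin{prop}
In the model \eqref{eq:hedge}, $\lim_{\delta\to0}(-\Vl_\delta)/\delta^{1/3}=(3\kappa^2/4)^{1/3}\,\E[\int_0^T|\sigma_t|^{2/3}dt]$.
\end{prop}

\noindent\emph{Proof.} We have $g_t(y,z)=\kappa|y-z|$, so $\Lambda_t(z)$ does not depend on $z$. It vanishes when $\sigma_t=0$. Otherwise, let $r:=(6\sigma_t^2/\kappa)^{1/3}$. Starting from $0$ and approximating the exit time from $(-r,r)$ in \eqref{eq:cell} gives $\Lambda_t\leq\sigma_t^2/r^2+\kappa r/3=\kappa r/2$. Let $w(y):=1-3|y/r|^2+2|y/r|^3$ for $|y|\leq r$, and $w:=0$ elsewhere. This function has a Lipschitz derivative, $\osc w=1$, and $\kappa|y|-\mcL_tw\geq\kappa r/2$ almost everywhere. Dynkin's formula gives $\Lambda_t\geq\kappa r/2=(3\kappa^2\sigma_t^2/4)^{1/3}$. Now apply Theorem~\ref{thm:cube}.\qed

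\subsection{A seminorm on step processes}
To identify the leading term of the upper value we work with a scalar Brownian motion $B$ and its augmented filtration.

\begin{defn}
A \emph{step process} is an adapted, right-continuous, piecewise constant process $z$ on $[0,1)$ with a bounded number of jumps and $\sup|z|\in L^4$. We extend it by zero to $\R$, and let $\fn(z)$ and $\TV(z)$ be the number of jumps and the total variation of the extension. With $\fq(z):=\int_0^1z_t^2dt$ we define the seminorm
\begin{align*}
\tn{z}:=\inf\Big\{\sum_i\big(\E[\fq(z^i)]\,\E[\fn(z^i)]\big)^{1/2}:\ z=\sum_iz^i\text{ is a finite sum of step processes}\Big\}.
\end{align*}
For any process $X$ we write $X^{(s)}_t:=X_{s\lfloor t/s\rfloor}$, and we set
\begin{align*}
\fc:=\inf_{M\in\{2,4,8,\ldots\}}\frac{\tn{B^{(1/M)}}}{\sqrt2\,\log M}.
\end{align*}
\end{defn}

Below, $X$ denotes a continuous adapted process on $[0,1]$ with $X_0=0$ and $\sup|X|\in L^4$. We let $\nu(X)^2$ be the supremum, over deterministic partitions, of the expected sum of squared increments of $X$.

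\begin{lem}\label{lem:norm}
\begin{enumerate}[a)]
\item Every step process $z$ satisfies $\tn{z}^2\leq\E[\int_0^1|z_t|dt]\;\E[\TV(z)]$.
\item If $M$ is a power of $2$, then $\tn{X^{(1/M)}}\leq\nu(X)\log_2M$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} For $0<a<\mu$ and $0\leq k<K$, let $z^k:=\mu\sgn(z)\ett_{[|z|>a+k\mu]}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big(\sum_k\big(\E[\fq(z^k)]\,\E[\fn(z^k)]\big)^{1/2}\Big)^2\leq\Big(\E\Big[\int_0^1|z_t|dt\Big]+\mu\Big)\,\mu\sum_k\E[\fn(z^k)].
\end{align*}
Each jump of $z^k$ is a crossing by $z$ of one of the levels $\pm(a+k\mu)$. Averaging over $a$, we find an $a$ for which $\mu\sum_k\E[\fn(z^k)]\leq\E[\TV(z)]$. The remainder $z-\sum_kz^k$ jumps only when $z$ does, and it is bounded by $\mu+|z|\ett_{[|z|>K\mu]}$. Its seminorm tends to zero as $K\to\infty$ and then $\mu\to0$. This proves a).

For b), write $X^{(1/M)}$ as the sum of the processes $z^j:=X^{(2^{-j})}-X^{(2^{1-j})}$, $1\leq j\leq\log_2M$. They satisfy $\E[\fq(z^j)]\leq2^{-j}\nu(X)^2$ and $\fn(z^j)\leq2^j$.\qed

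\begin{lem}\label{lem:unit}
Let $\vartheta=aB+X$ for a constant $|a|\leq\bs$. Let $b^i$ be finitely many step processes, with $N^i$ jumps in $(0,1)$, and let $\pi_i$ be probability weights. Then
\begin{align*}
\mcC:=\E\Big[k\int_0^1\Big|\sum_i\pi_ib^i-\vartheta\Big|dt+\sum_i\pi_i\Big(\frac\gamma2\int_0^1(b^i-\vartheta)^2dt+N^i\Big)\Big]\geq\big(4\fc\sqrt\gamma\,|a|-C\nu(X)-o(1)\big)\log k
\end{align*}
as $k\to\infty$, where $C$ and the term $o(1)$ depend only on $\gamma$ and $\bs$.
\end{lem}

\noindent\emph{Proof.} We may assume that $\nu(X)\leq1$ and $\mcC\leq C\log k$, since otherwise there is nothing to prove. For $h>0$ let
\begin{align*}
\mathsf A(h):=\sum_i\pi_i\E\Big[\int_0^1|b^i|\ett_{[|b^i|>h]}dt\Big],\qquad\mathsf B(h):=\sum_i\pi_i\E\Big[\sum_v|v|\ett_{[|v|\leq h]}\Big],
\end{align*}
where $v$ runs through the $N^i+1$ successive values of $b^i$. By Fubini's theorem,
\begin{align*}
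\int_0^\infty\Big(h\mathsf A(h)+\frac{\mathsf B(h)}{h}\Big)\frac{dh}{h}\leq\sum_i\pi_i\E[\fq(b^i)+N^i+1]\leq C\log k.
\end{align*}
Given $\eta\in(0,1/2)$, we can therefore choose $h\in[k^{1-2\eta},k^{1-\eta}]$ with $h\mathsf A(h)+\mathsf B(h)/h\leq C/\eta$. Let $M$ be the power of $2$ in $[h^2,2h^2)$, and put
\begin{align*}
z:=\vartheta^{(1/M)}-\sum_i\pi_ib^i\ett_{[|b^i|\leq h]}.
\end{align*}
Since $\nu(\vartheta)\leq C$, we have $\E[\int_0^1|\vartheta-\vartheta^{(1/M)}|dt]\leq C/h$ and $\E[\TV(\vartheta^{(1/M)})]\leq Ch$. Hence
\begin{align*}
\E\Big[\int_0^1|z|dt\Big]\leq\frac Ch+\frac{\mcC}{k}+\mathsf A(h)\leq\frac{C_\eta}{h},\qquad\E[\TV(z)]\leq Ch+2\mathsf B(h)\leq C_\eta h,
\end{align*}
and $\tn{z}\leq C_\eta$ by Lemma~\ref{lem:norm}a). Next, we use the inequalities $\sqrt{2\gamma xy}\leq\frac\gamma2x+y$ and $(b^i)^2\leq(1+\eta)(b^i-\vartheta)^2+C_\eta\vartheta^2$ to get
\begin{align*}
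\tn{\vartheta^{(1/M)}}\leq C_\eta+\sum_i\pi_i\big(\E[\fq(b^i)]\,\E[N^i+2]\big)^{1/2}\leq C_\eta+\frac{(1+\eta)\,\mcC}{\sqrt{2\gamma}}.
\end{align*}
On the other hand, the definition of $\fc$ and Lemma~\ref{lem:norm}b) give $\tn{\vartheta^{(1/M)}}\geq\sqrt2\,\fc|a|\log M-\nu(X)\log_2M$. Since $2(1-2\eta)\log k\leq\log M\leq2\log k+1$ and $\eta$ is arbitrary, the result follows.\qed

\subsection{The upper value}

\begin{thm}\label{thm:universal}
In the model \eqref{eq:hedge}, for all $\kappa,\gamma>0$ and every target satisfying Assumption~\ref{ass:basic}(iii),
\begin{align*}
\lim_{\delta\to0}\frac{-\Vu_\delta}{\sqrt\delta\log(1/\delta)}=\fc\sqrt\gamma\;\E\Big[\int_0^T|\sigma_t|dt\Big].
\end{align*}
The constant $\fc$ satisfies $1/8\leq\fc\leq\sqrt2/8$.
\end{thm}

\noindent\emph{Proof.} Write $l_\delta:=\sqrt\delta\log(1/\delta)$ and $\Xi:=\int_0^T|\sigma_t|dt$. A \emph{lottery} is a finite family of controls $u^i$ with probability weights $\pi_i$. Put $y^i:=b^{u^i}-\theta$ and $\bar y:=\sum_i\pi_iy^i$, and let $N^i_t$ count the interventions of $u^i$ up to time $t$. The mean loss of the lottery is
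\begin{align}\label{eq:lottery}
-\sum_i\pi_iJ_\delta(u^i,\alpha)=\E^\alpha\Big[-\int_0^T\alpha_t\bar y_tdt+\sum_i\pi_i\Big(\frac\gamma2\int_0^T(y^i_t)^2dt+\delta N^i_T\Big)\Big].
\end{align}
Assumption~\ref{ass:basic}(iii) and the Burkholder--Davis--Gundy inequality imply that
\begin{align}\label{eq:sample}
\Big\|\int_0^T(\theta_t-\theta^{(s)}_t)^2dt\Big\|_{L^2(\Prob)}\leq Cs.
\end{align}

\emph{Step 1: the upper bound.} Fix a power $M$ of $2$ and a decomposition $B^{(1/M)}=\sum_{i\geq1}z^i$ into finitely many non-zero step processes. Put $q_i:=\E[\fq(z^i)]$, $n_i:=\E[\fn(z^i)]$ and $\fc':=\sum_i\sqrt{q_in_i}/(\sqrt2\log M)$. In this step $C$ may depend on the decomposition. Let $s_j:=c_0\sqrt\delta M^{-j}$, where $c_0>0$ is a small constant, and let $\bar\jmath$ be the least integer with $s_{\bar\jmath}\leq\delta$. Then $\bar\jmath\log M=\frac12\log(1/\delta)+O(1)$.

Fix $\eta\in(0,1)$. By martingale representation, $\Xi=\E[\Xi]+\int_0^T\zeta\,dW$. Choose an elementary $\hat\zeta$ with $\|\zeta-\hat\zeta\|_{\mcH^2}\leq\eta$, and an elementary $\tilde\sigma$ with $0<|\tilde\sigma|\leq\bs$ and $\|\sigma-\tilde\sigma\|_{\mcH^2}\leq\eta^2$. Put $\hat\sigma:=\tilde\sigma^{(s_0)}$ and $X:=\theta-\int\hat\sigma\,dW$. On each cell $[ls_j,(l+1)s_j)$, let $z^{i,j}$ equal $\sqrt{s_j}$ times $z^i$, evaluated on the rescaled increments of $W$ in that cell. We extend $W$ beyond $T$ to complete the last cell. Then
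\begin{align*}
\theta^{(s_{\bar\jmath})}=\theta^{(s_0)}+\sum_{0\leq j<\bar\jmath}\ \sum_{i\geq0}\Delta^{i,j},\qquad\Delta^{0,j}:=X^{(s_{j+1})}-X^{(s_j)},\qquad\Delta^{i,j}:=\hat\sigma z^{i,j}\ \text{ for }i\geq1.
\end{align*}
We give these terms the weights
\begin{align*}
\pi^{0,j}:=\frac{\eta s_j}{\sqrt\delta},\qquad\pi^{i,j}:=|\hat\sigma|s_j\Big(\frac{\gamma q_i}{2\delta n_i}\Big)^{1/2}\ \text{ for }i\geq1.
\end{align*}
The weights sum to at most $1$ if $c_0$ is small. A single uniform random variable selects, on each cell of length $s_0$, the pair $(i,j)$ with probability $\pi^{i,j}$. The operator then holds the position
\begin{align*}
\theta^{(s_0)}+\fc'\sqrt\gamma\,l_\delta\hat\zeta+\Delta^{i,j}/\pi^{i,j},
\end{align*}
where the last term is omitted if no pair is selected. The weights take finitely many values, so this defines a lottery, and $\bar y=\theta^{(s_{\bar\jmath})}-\theta+\fc'\sqrt\gamma\,l_\delta\hat\zeta$.

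We estimate \eqref{eq:lottery} uniformly in $\alpha$. The mean square tracking error is at most $\bar y^2+\sum_{i,j}(\Delta^{i,j})^2/\pi^{i,j}$. The term $\bar y^2$, the interventions at multiples of $s_0$ and those at the jumps of $\hat\zeta$ together cost $O(\sqrt\delta)$. By \eqref{eq:CS} and \eqref{eq:sample},
\begin{align}\label{eq:shift}
-\E^\alpha\Big[\int_0^T\alpha_t\bar y_tdt\Big]\leq\fc'\sqrt\gamma\,l_\delta\big(\E[\Xi]-\E^\alpha[\Xi]+C\eta\big)+C\sqrt\delta.
\end{align}

For $i\geq1$, the holding and intervention costs of the pair $(i,j)$ on one cell of length $s_j$ are at most
\begin{align*}
\frac{\gamma\hat\sigma^2s_j^2}{2\pi^{i,j}}\fq(z^i)+\delta\pi^{i,j}\fn(z^i)=|\hat\sigma|s_j\sqrt{\frac{\gamma\delta q_in_i}{2}}\Big(\frac{\fq(z^i)}{q_i}+\frac{\fn(z^i)}{n_i}\Big).
\end{align*}
Under $\Prob$, the last factor is independent of the past and has mean $2$ and finite variance. The sum over the cells is therefore $\sqrt{2\gamma\delta q_in_i}\int_0^T|\hat\sigma|dt$, up to an error whose $L^2(\Prob)$-norm is at most $C\sqrt{\delta s_j}$. Summing over $i\geq1$ and $j$, and using \eqref{eq:CS}, we obtain an expected cost of at most
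\begin{align}\label{eq:main}
\fc'\sqrt\gamma\,l_\delta\big(\E^\alpha[\Xi]+C\eta+o(1)\big).
\end{align}

For the pairs $(0,j)$, note that $\E^\alpha[\langle X\rangle_T]\leq C\eta^2+o(1)$. The finite variation part of $X$ is continuous. By dominated convergence and \eqref{eq:CS}, the expected sum of its squared variations over cells of length at most $s_0$ tends to zero, uniformly in $\alpha$. Thus $\E^\alpha[\int_0^T(\Delta^{0,j})^2dt]\leq Cs_j(\eta^2+o(1))$. Since $\Delta^{0,j}$ jumps at most $C/s_j$ times, these pairs cost at most $(C\eta+o(1))l_\delta$ in total.

When we add \eqref{eq:shift} and \eqref{eq:main}, the terms $\E^\alpha[\Xi]$ cancel. Hence $-\Vu_\delta\leq(\fc'\sqrt\gamma\,\E[\Xi]+C\eta+o(1))l_\delta$. We let $\eta\to0$ and then $\fc'\downarrow\fc$.

\emph{Step 2: a lower bound under $\Prob$.} Let $\mcU_b$ be the set of controls for which $N$ is bounded and $\sup|b^u|\in L^4$. Fix $\kappa'\in(0,\kappa]$, and for a lottery in $\mcU_b$ define
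\begin{align*}
\mcK_t:=\kappa'\int_0^t|\bar y|ds+\sum_i\pi_i\Big(\frac\gamma2\int_0^t(y^i)^2ds+\delta N^i_t\Big).
\end{align*}
We claim that, uniformly over such lotteries,
\begin{align}\label{eq:underP}
\E[\mcK_T]\geq(\fc\sqrt\gamma\,\E[\Xi]-o(1))\,l_\delta.
\end{align}
Let $s:=\sqrt\delta$ and consider the cells $I_l:=[ls,(l+1)s)$ contained in $[0,T]$. Let $a_l$ be the average of $\sigma$ over $I_{l-1}$, with $a_0:=0$. We condition on $\mcF_{ls}$, subtract $\theta_{ls}$ from the target and the positions, and rescale time by $s$ and space by $\sqrt s$. On $I_l$ we are then in the setting of Lemma~\ref{lem:unit}, with $a=a_l$, with $k=\kappa'\delta^{-1/4}$, and with
\begin{align*}
\nu(X)^2\leq\nu_l^2:=\frac2s\,\E\Big[\int_{I_l}(\sigma_t-a_l)^2dt+\Big(\int_{I_l}|dR|\Big)^2\,\Big|\,\mcF_{ls}\Big].
\end{align*}
The conditional expected increase of $\mcK$ over $I_l$ is at least $\delta\mcC$. As $\delta\to0$, we have $\sum_ls\,\E[\nu_l^2]\to0$, $\sum_ls\,\E[|a_l|]\to\E[\Xi]$ and $4\log k\sim\log(1/\delta)$. Summing the bound of Lemma~\ref{lem:unit} over $l$ proves \eqref{eq:underP}.

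\emph{Step 3: change of measure.} We need a reference lottery. In this step let $s_j:=2^{-j}\sqrt\delta$, and let $\bar\jmath$ be the least integer with $s_{\bar\jmath}\leq\delta$. For $1\leq j\leq\bar\jmath$, the operator holds $\theta^{(s_0)}+2^j(\theta^{(s_j)}-\theta^{(s_{j-1})})$ with probability $2^{-j}$. With the remaining probability she holds $\theta^{(s_0)}$. The mean position is $\theta^{(s_{\bar\jmath})}$. By \eqref{eq:sample}, each $j$ contributes at most $C\sqrt\delta$ to the $L^2(\Prob)$-norm of the associated cost $\mcK^{\rm ref}_T$. Hence $\|\mcK^{\rm ref}_T\|_{L^2(\Prob)}\leq Cl_\delta$, with $C$ independent of $\kappa'$.

Given any lottery in $\mcU_b$, let nature use $\alpha:=-\kappa'\sgn\bar y$. The mean loss is then $\E^\alpha[\mcK_T]$. Fix $\eta\in(0,1)$, and let $\tau$ be the first time that the density process of this model reaches $1-\eta$, with $\tau:=T$ if there is no such time. Then $\E^\alpha[\mcK_T]\geq(1-\eta)\E[\mcK_\tau]$, and Doob's inequality gives $\Prob[\tau<T]\leq(e^{\kappa'^2T}-1)/\eta^2$. We apply \eqref{eq:underP} to the lottery that follows the given one up to $\tau$ and, if $\tau<T$, an independent draw from the reference lottery afterwards. Its cost is at most $\mcK_\tau+\delta+\ett_{[\tau<T]}\mcK^{\rm ref}_T$. By the Cauchy--Schwarz inequality,
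\begin{align}\label{eq:underQ}
\E^\alpha[\mcK_T]\geq(1-\eta)\Big(\fc\sqrt\gamma\,\E[\Xi]-\frac C\eta(e^{\kappa'^2T}-1)^{1/2}-o(1)\Big)l_\delta,
\end{align}
uniformly over lotteries in $\mcU_b$.

\emph{Step 4: exchanging the order of play.} For fixed $\alpha$, the supremum of $J_\delta(\cdot,\alpha)$ over $\mcU$ equals that over $\mcU_b$. To see this, let $J_\delta(u,\alpha)>-\infty$. Take the first intervention of $u$ that either has index greater than $k$ or leads to $|b^u|>k$, and replace it by a final move to $0$. The rewards of these controls converge to $J_\delta(u,\alpha)$ as $k\to\infty$, by dominated convergence.

For $u\in\mcU_b$, the reward $J_\delta(u,\alpha)$ is the inner product in $L^2(\Prob)$ of the density of the model $\alpha$ with the random variable
\begin{align*}
\int_0^T(b^u-\theta)dW-\frac\gamma2\int_0^T(b^u-\theta)^2dt-\delta N.
\end{align*}
The densities with $|\alpha|\leq\kappa'$ form a convex set that is closed in $L^1$ \cite[Theorem 2.1]{CE}. This set is bounded in $L^2$, and hence weakly compact there. Sion's theorem \cite{Sion} allows us to exchange infimum and supremum for a separately continuous bilinear function on two convex sets, one of which is compact. Therefore
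\begin{align*}
\Vu_\delta\leq\inf_{|\alpha|\leq\kappa'}\sup_{u\in\mcU_b}J_\delta(u,\alpha)=\sup_{\text{lotteries in }\mcU_b}\ \inf_{|\alpha|\leq\kappa'}\sum_i\pi_iJ_\delta(u^i,\alpha).
\end{align*}
It follows that $-\Vu_\delta$ is at least the right-hand side of \eqref{eq:underQ}. We divide by $l_\delta$ and let $\delta\to0$, then $\kappa'\to0$, and finally $\eta\to0$. Together with Step 1, this proves the limit.

To bound $\fc$, take $\theta=W$ and $\gamma=1$. Assumption~\ref{ass:log} then holds with $\alpha_t(\lambda)=\lambda$, $[S,S']=[0,T]$, $\Gamma=\bs=1$ and $\Theta=T$, and \eqref{eq:const} gives $1/8\leq\fc\leq\sqrt2/8$.\qed

\end{document}
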